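# A One-Step Recursion for the Coding Delay of Dense and Chunked Network Codes over Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidarzadeh and Banihashemi bounded the time that a binary random linear network code (a dense code) needs to carry $k$ message vectors across a line of $L$ links with independent Bernoulli losses and unbounded node memory. This paper gives a short, self-contained proof of their theorem, with a smaller overhead. Suppose that each link transmits once per slot, and let $p$ be the smallest success probability. If $L\log(kL/\epsilon)=o(k)$, the coding delay exceeds $\frac1p\big(k+(2+o(1))\sqrt{kA}\big)$ with probability at most $\epsilon$, where $A=\frac L2\ln k+\ln\frac1\epsilon$. The proof rests on one linear inequality for an exponential moment of the rank that each node still lacks. The same inequality handles Poisson transmissions, and chunked codes with chunks of size $\omega(L\log(kL/\epsilon))$.

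## I. Introduction

Dense codes achieve the min-cut capacity of lossy line networks, as Lun *et al.* [2] showed. Chunked codes (CC), due to Maymounkov *et al.* [3], lower the computational cost by coding within disjoint parts of the message. For both, one wants to know how far the decoding time can exceed $k/p$, the mean time that the worst link needs to deliver $k$ packets.

Pakzad *et al.* [4] treated the average delay over two identical links. Dikaliotis *et al.* [5] obtained bounds on the mean and concentration results for longer lines, assuming a unique worst link and an effectively infinite field. Heidarzadeh and Banihashemi [1] removed both assumptions. Their main result [1, Theorem 1] says that, over $\mathbb F_2$, the coding delay of a dense code exceeds

$$\frac1p\left(k+(1+o(1))\left(\frac{kL}{w}+\sqrt{kw\log\frac{wL}{\epsilon}}+w\log\frac{wL}{\epsilon}\right)\right)\tag{1}$$

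with probability at most $\epsilon$, provided that

$$w\sim\left(\frac{kL^2}{\log(kL/\epsilon)}\right)^{1/3}\quad\text{and}\quad w\log\frac{wL}{\epsilon}=o(k).\tag{2}$$

Their proof cuts time into $w$ intervals and applies a Chernoff bound in each. It then counts "dense" packets recursively, using rank estimates for random block lower-triangular matrices.

The proof given here follows one quantity, $\mathbb E\,z^{d_i}$, where $d_i$ is the rank that node $i$ lacks and $z$ is slightly larger than $1$. Its ingredients have the following precedents.

- Rank differences between neighbouring nodes drive the queueing analyses of [2], [5].
- The closest argument is Haeupler's projection analysis [6], which corresponds to $z=2$. That choice does not reach the capacity of a lossy link (Section V-A).
- Tempering a union bound by a fractional power is Gallager's device [7].
- The linear recursion of Lemma 1 has the form of the first-moment equation for the particle system q-TASEP, due to Borodin, Corwin and Sasamoto [8]; see [9] for discrete time.

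The step that joins these ideas is the inequality $2^{-g}\le z^{-g}$ for $g\ge0$ and $1<z\le2$. It keeps the recursion linear while leaving $z$ free. No result from these papers is used in the proofs.

The contributions are as follows.

- Bound (1) is proved under exactly the hypotheses (2), with $L$, $\epsilon$ and the success probabilities allowed to depend on $k$. The whole proof is Section III-A. For fixed $L$, $p$ and $\epsilon$, the bound on the overhead falls from order $k^{2/3}\log^{1/3}k$ to order $\sqrt{k\log k}$.
- The extension to CC [1, Theorem 5], the delay bounds for unequal links [1, Theorems 3, 7], and the general average-delay bounds [1, Theorems 2, 6] follow under their original hypotheses.
- For fixed $L$ and $p$, the argument also gives the delay bound for precoded CC [1, Theorems 9, 11], with a weaker requirement on the chunk size.

The further average-delay refinements in [1, Theorems 4, 8, 10, 12] are not treated.

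## II. Network Model and Problem Setup

### A. Transmission and Loss Model

The model is that of [1]. Link $i$, for $1\le i\le L$, leads from node $v_{i-1}$ to node $v_i$. The source $v_0$ holds $k$ message vectors over $\mathbb F_2$, and the sink $v_L$ must recover all of them.

Under *deterministic regular* transmissions, each link carries one packet in each slot $t=1,2,\dots$. Under *Poisson* transmissions, link $i$ carries packets at the points of a Poisson process of rate $\lambda_i\in(0,1]$. A packet on link $i$ arrives with probability $p_i\in(0,1]$ and is otherwise lost. All transmission processes, losses and coding choices are independent. Put $p=\min_i p_i$ in the regular case and $p=\min_i\lambda_ip_i$ in the Poisson case.

### B. Assumptions

Nodes keep every packet they receive. No feedback is sent before the sink decodes, so transmissions may be regarded as continuing forever. A packet received in one slot is available for coding in the next. The proofs also apply if it is available within the same slot.

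### C. Problem Setup

The *coding delay* $D$ is the first time at which the sink can decode the whole message. The *average coding delay* is $\bar D=\mathbb E[D\mid\text{code}]$, where the average is over the traffic. The aim is to find thresholds that these variables exceed with probability at most a given $\epsilon\in(0,1)$.

### D. Asymptotic Notations

Limits are taken as $k\to\infty$, and the other parameters may vary with $k$ unless they are said to be fixed. The symbol $\log$ may be read in base $2$ or base $e$. Throughout, $\ell=\log(kL/\epsilon)$, so $\ell\to\infty$.

## III. Deterministic Regular Transmissions and Bernoulli Losses

### A. Dense Codes

In a dense code, each packet is a linear combination, with independent uniform coefficients, of the vectors that the sender holds. Its *global encoding vector* in $\mathbb F_2^k$ expresses it in terms of the message vectors.

Let $V_i(t)$ be the span of the global encoding vectors held by $v_i$ after slot $t$, with $V_0(t)=\mathbb F_2^k$. A linear map sends the uniform distribution to the uniform distribution on its image. Hence the global encoding vector of a transmitted packet is uniform on the sender's current span.

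Put $d_i(t)=k-\dim V_i(t)$. Everything that $v_i$ holds came from $v_{i-1}$, so $V_i(t)\subseteq V_{i-1}(t)$ and $d_i(t)\ge d_{i-1}(t)$. Moreover, $D>t$ exactly when $d_L(t)\ge1$.

Fix $x\in(0,1]$ and define

$$z=1+x,\qquad \theta=p\Big(1-\frac1z\Big)=\frac{px}{1+x},\qquad y_i(t)=\mathbb E\,z^{d_i(t)}-1 .$$

**Lemma 1.** *For $1\le i\le L$ and every integer $t\ge0$,*

$$y_i(t+1)\le(1-\theta)\,y_i(t)+\theta\,y_{i-1}(t).$$

*Proof.* Condition on the history up to the end of slot $t$, and write $d_i$ for $d_i(t)$. With probability at least $p$, link $i$ delivers a packet in slot $t+1$. Its global encoding vector is uniform on a space containing $V_{i-1}(t)$. It therefore lies in $V_i(t)$ with probability at most

$$\frac{|V_i(t)|}{|V_{i-1}(t)|}=2^{-(d_i-d_{i-1})}\le z^{-(d_i-d_{i-1})}.$$

If it lies outside $V_i(t)$, then $d_i$ decreases, and $z^{d_i}$ falls by at least $(1-1/z)z^{d_i}$. Since $d_i$ never increases, the conditional expectation of $z^{d_i(t+1)}$ is at most

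$$z^{d_i}-p\big(1-z^{d_{i-1}-d_i}\big)\Big(1-\frac1z\Big)z^{d_i}=(1-\theta)z^{d_i}+\theta z^{d_{i-1}} .$$

Take expectations and subtract $1$. ∎

**Lemma 2.** *Let $\beta\in(0,1)$ and $\kappa=(1-\beta)\theta$. For every integer $t\ge0$,*

$$\Pr\{D>t\}\le x^{-1}\beta^{1-L}\,e^{xk-\kappa t}.$$

*Proof.* The claim is that

$$y_i(t)\le z^k\beta^{1-i}(1-\kappa)^t\qquad(0\le i\le L).$$

This holds for $i=0$, because $y_0(t)=0$. It holds for $t=0$ and $i\ge1$, because $y_i(0)=z^k-1$. Lemma 1 carries it from $t$ to $t+1$, because

$$(1-\theta)\beta^{1-i}+\theta\beta^{2-i}=(1-\kappa)\beta^{1-i}.$$

The variable $z^{d_L(t)}-1$ is nonnegative, and it is at least $x$ when $D>t$. Markov's inequality gives $\Pr\{D>t\}\le y_L(t)/x$. Finally, use $z\le e^x$ and $1-\kappa\le e^{-\kappa}$. ∎

**Theorem 1.** *Consider a dense code over $L$ links with deterministic regular transmissions and Bernoulli losses. Let $k\ge2$, and put*

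$$A=\frac L2\ln k+\ln\frac1\epsilon,\qquad M=\frac kp\cdot\frac{\big(1+\sqrt{A/k}\big)^2}{1-1/\sqrt k}.$$

*If $1\le A\le k$, then for every real $u\ge0$,*

$$\Pr\{D>M+1+u\}\le\epsilon\,e^{-u\sqrt k/M}.$$

*Proof.* Take $x=\sqrt{A/k}$ and $\beta=1/\sqrt k$, so that $\beta\le x\le1$. Then

$$x^{-1}\beta^{1-L}\le k^{L/2}=\epsilon e^{A},\qquad \kappa M=kx(1+x)=xk+A .$$

Lemma 2 at $t=\lfloor M+1+u\rfloor\ge M+u$ bounds the probability by $\epsilon e^{-\kappa u}$. Also $\kappa M\ge xk\ge\sqrt k$. ∎

**Corollary 1** (the main theorem of [1])**.** *Under (2), the coding delay exceeds*

$$\frac1p\Big(k+(2+o(1))\sqrt{kA}\Big)$$

*with probability at most $\epsilon$, and $\sqrt{kA}=o(kL/w)$. In particular, the bound (1) holds.*

*Proof.* The choice of $w$ gives

$$\log\frac{wL}{\epsilon}\ge\frac\ell3-\frac{\log\ell}3-o(1),$$

so (2) implies $w\ell=o(k)$. Since $w\ell/k\sim(L\ell/k)^{2/3}$, it follows that $L\ell=o(k)$.

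Now $\frac12\ln k\le A\le L\ell$, so $A\to\infty$ and $A=o(k)$. Theorem 1 applies with $u=0$, and

$$p(M+1)=k+(2+o(1))\sqrt{kA}.$$

Lastly, $\sqrt{kA}\le k(L\ell/k)^{1/2}$, whereas $kL/w\sim k(L\ell/k)^{1/3}$. ∎

This completes the proof of the main theorem. It also proves [1, Theorem 3], whose hypotheses imply (2) and whose overhead contains the same term $kL/(pw)$.

### B. Chunked Codes

A CC splits the message into $q$ chunks of size $\alpha=k/q$. For each transmission, the sender picks a chunk uniformly at random and sends a uniformly random combination of what it holds from that chunk. Each chunk, viewed alone, is thus carried by a dense code with message size $\alpha$ and success probabilities $p_i/q$.

#### 1) Capacity-Achieving Scenarios

**Theorem 2.** *Consider a CC with $q\ge1$ chunks of size $\alpha\ge2$ over the network of Theorem 1. Put*

$$A_q=\frac L2\ln\alpha+\ln\frac q\epsilon,\qquad M_q=\frac kp\cdot\frac{\big(1+\sqrt{A_q/\alpha}\big)^2}{1-1/\sqrt\alpha}.$$

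*If $1\le A_q\le\alpha$, then*

$$\Pr\{D>M_q+1\}\le\epsilon\quad\text{and}\quad\Pr\Big\{\bar D>M_q+1+\frac{M_q}{\sqrt\alpha}\Big\}\le\epsilon .$$

*If $L\ell=o(\alpha)$, the hypotheses hold for large $k$, and both thresholds equal*

$$\frac1p\Big(k+(2+o(1))\sqrt{kqA_q}\Big).\tag{3}$$

*Proof.* Apply Theorem 1 to each chunk, with $(\alpha,p/q,\epsilon/q)$ in place of $(k,p,\epsilon)$. A union bound gives

$$\Pr\{D>M_q+1+u\}\le\epsilon\,e^{-u\sqrt\alpha/M_q}\qquad(u\ge0).$$

The case $u=0$ is the first claim.

Let $Z=\max\{D-M_q-1,0\}$. Integrating over $u$ gives $\mathbb EZ\le\epsilon M_q/\sqrt\alpha$. Since $\bar D\le M_q+1+\mathbb E[Z\mid\text{code}]$, Markov's inequality proves the second claim.

Finally, $\frac12\ln k\le A_q\le L\ell$. If $L\ell=o(\alpha)$, then $\sqrt{A_q/\alpha}\to0$ and $1/\sqrt\alpha=o(\sqrt{A_q/\alpha})$. Expanding the thresholds gives (3). ∎

**Corollary 2.** *Theorems 2, 5, 6 and 7 of [1] hold.*

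*Proof.* Theorems 5, 6 and 7 of [1] have hypotheses that imply $q=o(k/(L\ell))$, that is, $L\ell=o(\alpha)$. So (3) applies.

In Theorems 5 and 7, the claimed overhead is at least $(1+o(1))kL/(pw)$, with $w\sim(\alpha L^2/\ell)^{1/3}$. Here

$$\sqrt{kqA_q}\le k(L\ell/\alpha)^{1/2}=o\big(k(L\ell/\alpha)^{1/3}\big)=o(kL/w).$$

Theorem 6 claims that the average overhead is at most

$$\frac{1+o(1)}p\left(\frac{kL}w+wq\log\frac{wqL}\epsilon\right),\qquad w\sim\sqrt{\alpha L/\ell}.$$

Put $B=\frac12\log\alpha+\log\frac q\epsilon+\frac32\log L$. Then $B\ge\ell/2$ and $LB\ge A_q$. Therefore

$$\log\frac{wqL}\epsilon=B-\tfrac12\log\ell+o(1)\sim B .$$

By the inequality of arithmetic and geometric means,

$$\frac{kL}w+wq\log\frac{wqL}\epsilon\ge(2-o(1))\sqrt{kqLB}\ge(2-o(1))\sqrt{kqA_q},$$

so (3) implies the claim.

Theorem 2 of [1] is the case $q=1$ of this last bound, under the hypothesis $w\log(wL/\epsilon)=o(k)$. Since $\log(wL/\epsilon)\sim B\ge\ell/2$, that hypothesis gives $\sqrt{kL\ell}\sim w\ell=o(k)$. Hence $L\ell=o(k)$, as needed. ∎

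#### 2) Capacity-Approaching-with-a-Gap Scenarios

For chunks of constant size, Lemma 2 shows that most chunks are decoded. As in [1], a concentration step then prepares the way for a precode.

This step uses McDiarmid's inequality [10]. Let $F$ be a function of $m$ independent variables that changes by at most $c$ when any one of them is changed. Then $\Pr\{F\ge\mathbb EF+s\}\le e^{-2s^2/(mc^2)}$ for every $s>0$.

**Theorem 3.** *Let $\gamma_a,\gamma_b,\gamma_c\in(0,1)$, and consider a CC over the network of Theorem 1 with*

$$\alpha\ge\frac{15}{\gamma_c^2}\left(L\ln\frac5{\gamma_c}+\ln\frac1{\gamma_b}\right).\tag{4}$$

*At time $t=\lceil(1+\gamma_c)k/p\rceil$, the fraction of undecoded chunks exceeds $(1+\gamma_a)\gamma_b$ with probability at most*

$$\exp\left(-\frac{p\,\gamma_a^2\gamma_b^2\,k}{6L\alpha^2}\right).$$

*Proof.* Apply Lemma 2 to one chunk, with $x=\beta=\gamma_c/5$. Since

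$$(1+\gamma_c)\frac{1-x}{1+x}=1+\frac{\gamma_c(3-\gamma_c)}{5+\gamma_c}\ge1+\frac{\gamma_c}3,$$

the chunk is undecoded with probability at most $(5/\gamma_c)^Le^{-\gamma_c^2\alpha/15}\le\gamma_b$. The number $F$ of undecoded chunks therefore has mean at most $\gamma_bq$.

To each pair consisting of a link and a slot, attach its loss indicator, its chunk label and a sufficiently long string of coefficient bits. These are $Lt\le3Lk/p$ independent variables, and they determine $F$. Changing one of them affects only the chunks named by its old and new labels. Apply McDiarmid's inequality with $c=2$ and $s=\gamma_a\gamma_bq$. ∎

Now suppose, as in [1], that a precode of rate $1-(1+\gamma_a)\gamma_b>0$ corrects a fraction $(1+\gamma_a)\gamma_b$ of erasures. Apply Theorem 3 to its $n=k/(1-(1+\gamma_a)\gamma_b)$ output vectors. Let $L$ and $p$ be fixed, and assume (4) together with $\alpha^2\log(1/\epsilon)/(\gamma_a\gamma_b)^2=o(k)$.

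For large $k$, the coding delay then exceeds $\lceil(1+\gamma_c)n/p\rceil$ with probability at most $\epsilon$. Up to rounding to a whole slot, this is the conclusion of [1, Theorems 9, 11].

## IV. Poisson Transmissions and Bernoulli Losses

Consider a dense code, and divide $(0,t]$ into $m$ equal slots. In each slot, independently of the past, link $i$ delivers at least one packet with probability at least $1-e^{-pt/m}$. The first such packet is uniform on a space containing the sender's span at the start of the slot. Further packets can only lower $d_i$.

These are the only facts about transmissions used in Lemma 1. Lemma 2 therefore holds after $m$ slots, with $1-e^{-pt/m}$ in place of $p$. As $m\to\infty$, the product $m(1-e^{-pt/m})$ tends to $pt$. This gives Lemma 2 for every real $t\ge0$, with $p=\min_i\lambda_ip_i$.

In a CC, the deliveries of one chunk on link $i$ form a Poisson process of rate $\lambda_ip_i/q$. Theorems 1 and 2 and their corollaries thus hold with the same proofs.

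Theorem 3 also holds. By Poisson splitting, the chunks evolve independently. McDiarmid's inequality for their $q$ failure indicators gives $e^{-2\gamma_a^2\gamma_b^2q}$, which is smaller than the stated bound.

## V. Discussion

### A. Dense Codes

The freedom to choose $z$ is what lets the proof reach capacity. For $z=2$, the quantity $2^{d_i}-1$ counts the nonzero vectors orthogonal to $V_i$, so $y_i$ is the union bound of projection analysis [6]. On a single link it equals $(2^k-1)(1-p/2)^t$. This falls below $1$ only at

$$t\sim\frac{k}{-\log_2(1-p/2)},$$

which exceeds $k/p$ by a constant factor for fixed $p<1$. Taking $z$ close to $1$ reduces the weight of the rare traffics with many losses, and removes this factor.

For fixed $L$, $p<1$ and $\epsilon<1/2$, the overhead in Corollary 1 is within a factor $O(\sqrt{\log k})$ of the best possible. Indeed, under regular transmissions, $D$ is at least the time of the $k$th success on the worst link. This time is a sum of $k$ independent geometric variables of mean $1/p$. By the central limit theorem, for some $c>0$ and all large $k$, it exceeds $k/p+c\sqrt k$ with probability greater than $\epsilon$.

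### B. Chunked Codes

Suppose that $\alpha=\omega(L\ell)$. The bound of [1, Theorem 5] on the overhead, relative to $k/p$, has order $(L\ell/\alpha)^{1/3}$. Theorem 2 gives $O\big((L\ell/\alpha)^{1/2}\big)$, which [1, Theorem 6] obtained for the average delay only.

With precoding, [1, Theorem 9] asks for chunks of size at least of order $L\gamma_c^{-3}\log(L/(\gamma_b\gamma_c))$ and $L^4\log(L/\gamma_b)$. Condition (4) is linear in $L$, has $\gamma_c^{-2}$ in place of $\gamma_c^{-3}$, and does not require the links to be unequal.

## References

[1] A. Heidarzadeh and A. H. Banihashemi, "Coding delay analysis of dense and chunked network codes over line networks," arXiv:1207.6052, 2012.

[2] D. S. Lun, M. Médard, R. Koetter, and M. Effros, "On coding for reliable communication over packet networks," *Physical Communication*, vol. 1, no. 1, pp. 3–20, 2008.

[3] P. Maymounkov, N. J. A. Harvey, and D. S. Lun, "Methods for efficient network coding," in *Proc. 44th Allerton Conference*, 2006.

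[4] P. Pakzad, C. Fragouli, and A. Shokrollahi, "Coding schemes for line networks," in *Proc. IEEE ISIT*, 2005, pp. 1853–1857.

[5] T. K. Dikaliotis, A. G. Dimakis, T. Ho, and M. Effros, "On the delay of network coding over line networks," in *Proc. IEEE ISIT*, 2009; arXiv:0910.3975.

[6] B. Haeupler, "Analyzing network coding gossip made easy," in *Proc. ACM STOC*, 2011; arXiv:1010.0558.

[7] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, pp. 3–18, 1965.

[8] A. Borodin, I. Corwin, and T. Sasamoto, "From duality to determinants for q-TASEP and ASEP," *Ann. Probab.*, vol. 42, no. 6, pp. 2314–2382, 2014.

[9] A. Borodin and I. Corwin, "Discrete time q-TASEPs," arXiv:1305.2972, 2013.

[10] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.
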